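\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Test}{\mathrm{Test}}

\title{Trading ERM Calls for Samples in Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class with $K$ labels and DS dimension $d$ can be learned to expected error $\eps$ from $O(d/\eps)$ samples, by a learner which inspects all behaviors of the class on its data. A majority of three empirical risk minimizers (ERMs) is far simpler, but may need $\ln K$ times as many samples. Daskalakis and Golowich showed that some dependence on $K$ is unavoidable when the class is accessed through a bounded amount of ERM. What a given number of ERM calls can achieve has remained open, as has the question of whether $\mathrm{poly}(K)$ calls remove the dependence altogether.

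We settle this problem. For every $Q\ge1$, the optimal sample complexity of learning with $Q$ calls to an ERM oracle per prediction is
\[
\Theta\left(\frac d\eps\left(1+\frac{\ln K}{\ln (2Q)}\right)\right),
\]
with universal constants, once $K$ is large in terms of $d$ and $\eps$. The lower bound holds for all $K$, and so does the upper bound up to an additive $\frac d\eps\,\mathrm{polylog}(d/\eps)$. Our lower bound permits adaptive queries of any size, and is built from a randomized form of the Cantor class which Asilis, H\o gsgaard, and Velegkas used to defeat aggregations of proper learners. We also show that an oracle which only reports whether a sample is realizable suffices for the optimal sample complexity $O(d/\eps)$, using $O_{d,\eps}(K^{1.01})$ calls. The exponent can be any constant above $1$, and cannot be below $1$.
\end{abstract}

\section{Introduction}

Most learning algorithms interact with their hypothesis class in one way: they hand a dataset to an optimizer and receive a hypothesis which fits it well. The standard model for this interaction is the \emph{ERM oracle}, which returns a member of the class making the fewest mistakes on any given dataset. In binary classification, such access costs nothing statistically. The optimal learners of \citet{hanneke}, \citet{larsen}, and \citet{majority} all take a vote among ERM outputs, and the last of them attains the optimal expected error with three calls.

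Multiclass classification behaves differently. Learnability is governed by the DS dimension $d$ \citep{dss,brukhim}, and \citet{pabbaraju} recently proved that $\Theta(d/\eps)$ samples are necessary and sufficient for error $\eps$, whatever the number of labels $K$. The optimal learner, however, orients a one-inclusion graph whose vertices are all behaviors of the class on the data, and there can be $K^d$ of these. At the other extreme, \citet{ahv} showed that a majority of three ERMs needs $O(d_G/\eps)$ samples, where $d_G$ is the Graph dimension. This is $O(d\ln(K)/\eps)$ by \citet{bchl}. They also exhibited a class with $d=1$ and infinitely many labels which cannot be learned by piecing together a bounded number of its hypotheses.

A learner with an oracle can do more than piece together hypotheses. It can invent data, adapt its queries to earlier answers and to the test point, and predict a label which the oracle never returned. Such learners were studied by \citet{dg}. For constant error, they gave a learner using $n=\tilde O(d_N^3\ln^4K)$ samples and $K\cdot\mathrm{poly}(n)$ calls, where $d_N\le d$ is the Natarajan dimension. It needs only a \emph{consistency oracle}, which says whether a sample is realizable. They also proved that, even with an ERM oracle and $d=1$, the number of samples and the total size of the queries cannot both be $o(\ln K/\ln\ln K)$. These results leave a wide gap. The lower bound is silent about learners making even $\ln K$ calls, while the upper bound spends $K$ calls and still has sample complexity growing with $K$. Daskalakis and Golowich also ask whether the consistency oracle carries a price in samples, in the multiclass setting among others. We therefore ask:
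\begin{quote}
\emph{How many samples does multiclass learning require when the learner may call ERM only $Q$ times? How many calls remove the dependence on the number of labels?}
\end{quote}

\subsection{Results}

Let $m^*(d,K,Q,\eps)$ be the optimal sample complexity of attaining expected error $\eps$, in the realizable setting, on all $K$-label classes of DS dimension at most $d$, using $Q$ ERM calls per prediction.

\begin{itemize}
\item \textbf{Upper bound for every budget.} Theorem~\ref{thm:upper} shows that, for all values of the parameters,
\[
m^*=O\left(\frac d\eps\left(\frac{\ln K}{\ln(2Q)}+\ln^2(2d)+\ln\frac1\eps\right)\right).
\]
In particular, $K^{0.01}$ calls of polynomial size give sample complexity $\frac d\eps\,\mathrm{polylog}(d/\eps)$, with no dependence on $K$.

\item \textbf{Lower bound for every budget.} Theorem~\ref{thm:lower} shows that, for all values of the parameters,
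\[
m^*=\Omega\left(\frac d\eps\left(1+\frac{\ln K}{\ln(2Q)}\right)\right).
\]
Queries may be adaptive, arbitrarily large, and dependent on the test point. Thus the majority of three is optimal among all learners making $O(1)$ calls. For fixed $d$ and $\eps$, the sample complexity stays bounded as $K\to\infty$ if and only if $Q=K^{\Omega(1)}$.

\item \textbf{Optimal learning from yes/no answers.} Theorem~\ref{thm:consistency} gives, for each $\eta\in(0,1]$, a learner using $32d/(\eta\eps)$ samples and $O_{d,\eps,\eta}(K^{1+\eta})$ calls to a consistency oracle. The same method removes the terms $\ln^2(2d)+\ln(1/\eps)$ from the upper bound when $K\ge K_0(d,\eps)$. The lower bound is then tight up to a universal constant for all $Q$ simultaneously (Theorem~\ref{thm:tight}).
\end{itemize}

\subsection{Techniques}

Our lower bound starts from the idea behind the properness lower bound of \citet[Section~4]{ahv}. In the first Cantor class \citep{dss,dsbs}, an incorrect label reveals the hypothesis which produced it, and this keeps the DS dimension at $1$. Asilis et al.\ thin the class so that each hypothesis outputs the useful label on only a small part of the domain. A few hypotheses then cannot cover the domain with it. We similarly arrange that at each point only a $1/p$ fraction of the hypotheses is correct, and we give all labels random names. The new step is to show that $Q\ll\sqrt p$ adaptive queries cannot steer the oracle toward this fraction. The correct hypotheses all share one label at the test point, and we show that this only makes them less likely to win a query than if their labels were independent.

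The construction also suggests the upper bound. Since ERM on the training data alone may never reveal the correct label, we force its answers to vary. We color the candidate labels of each point randomly with $L$ colors, and run ERM once per color, on the true examples together with all invented examples of that color. The $L$ answers give a list of labels for each point. With $N$ samples, this list misses the truth with probability about $d\ln(NK)/(N\ln L)$. We then repeat the procedure inside the lists.

For consistency queries we use a different procedure, which peels the one-inclusion graph locally. Deciding whether a vertex survives $j$ rounds of peeling calls for a recursive search of depth $j$, which could cost $K^{\Omega(j)}$ queries. We impose a budget on each level of the search, and use an amortized analysis to show that for suitable budgets almost every direction costs only $K^{1+\eta}$.

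\subsection{Related Work}

\paragraph{Multiclass Classification.}
The gap between different ERMs, and between proper and improper learners, was discovered by \citet{dsbs} and \citet{dss}. The results of \citet{ahv} on aggregation have counterparts for regression \citep{hlz}. The strategy of first learning a short list of labels and then choosing from it is due to \citet{brukhim}, and lists are shrunk recursively in the boosting algorithm of \citet{bdmm}. We use the one-inclusion predictor of \citet{hlw}, and two recent facts about the DS dimension, due to \citet{hmms} and \citet{pabbaraju}.

\paragraph{Learning with Oracles.}
The closest work is that of \citet{dg}, whose model we adopt, except that we count calls rather than their total size. \citet{dp} prove an ERM lower bound for distribution-fixed binary learning by hiding a random hypothesis from the oracle. Like them, we compare the true interaction with one in which the hidden hypotheses never appear. Tradeoffs between oracle calls and mistakes in online learning are studied by \citet{ahr}. Adding invented examples to an ERM query is a form of Follow the Perturbed Leader \citep{kv}, and was used in a transductive setting by \citet{sks}. Simulating a peeling process by recursive tests with early stopping is an idea from work on approximate matching \citep{kmnt}.

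\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. For a vector $u$ and a set of coordinates $T$, the restriction of $u$ to $T$ is $u_T$. The vector obtained from $u$ by setting coordinate $i$ to $y$ is $u^{i\to y}$. Throughout, $d,Q\ge1$ and $K\ge2$ are integers, and $\eps\in(0,1/4]$. Asymptotic notation without subscripts hides universal constants, except where we say that parameters are held fixed.

\subsection{Learning Theory}

A \textbf{hypothesis class} is a nonempty set $\cH\subseteq[K]^\cX$. A finite sequence of examples from $\cX\times[K]$ is \textbf{realizable} if some $h\in\cH$ agrees with all of them. A distribution $\cD$ on $\cX\times[K]$ is realizable if its finite samples are almost surely realizable. We make the usual measurability assumptions.

\begin{definition}
A finite set $X\subseteq\cX$ is \textbf{DS shattered} by $\cH$ if there is a nonempty set $F$ of restrictions of members of $\cH$ to $X$ such that, for all $f\in F$ and $x\in X$, some $g\in F$ differs from $f$ exactly at $x$. The \textbf{DS dimension} of $\cH$ is the largest size of such a set.
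\end{definition}

Subsets of shattered sets are shattered. The dimension does not increase on passing to a subclass, restricting the domain, repeating a point, or injectively renaming the labels at a point.

\begin{definition}
An \textbf{ERM oracle} for $\cH$ maps each finite sequence of examples to a member of $\cH$ which agrees with as many of them as possible. The sequence may contain repeated or contradictory examples, and ties are broken by an arbitrary fixed rule. The \textbf{consistency oracle} reports whether the sequence is realizable.

A \textbf{$Q$-call learner} is a randomized algorithm which receives a training sequence and a test point, makes at most $Q$ oracle calls, and outputs a label. It knows $d,K,Q,\eps$, and has no other access to $\cH$.
\end{definition}

One ERM call simulates one consistency call. The \textbf{expected error} of a learner on $m$ samples is the probability that it mislabels $x$, when the training sequence and $(x,y)$ are drawn from $\cD^{m+1}$. We let $m^*(d,K,Q,\eps)$ be the least $m$ such that, on every domain, some $Q$-call learner has expected error at most $\eps$ on $m$ samples, for every $\cH\subseteq[K]^\cX$ of DS dimension at most $d$, every ERM oracle for $\cH$, and every realizable $\cD$.

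Let $V\subseteq[B]^n$. An \textbf{edge} of $V$ in direction $i$ is an equivalence class of $V$ under agreement outside coordinate $i$. Singletons count as edges, so each member of $V$ lies in $n$ edges. An \textbf{orientation} chooses one member of each edge as its \textbf{owner}. We need the following two results.

\begin{theorem}[{\citealp[Theorem~2.1]{hmms}}]\label{thm:sauer}
If $V\subseteq[B]^n$ has DS dimension at most $d$, then $|V|\le\sum_{i=0}^d\binom ni(B-1)^i\le(nB)^d$.
\end{theorem}

\begin{theorem}[\citealp{pabbaraju}]\label{thm:density}
If $V\subseteq[B]^n$ has DS dimension at most $d$, then $\sum_e(|e|-1)\le d|V|$, where the sum is over the edges of $V$. Consequently, $V$ has an orientation in which each member owns all but at most $d$ of its edges.
\end{theorem}

The consequence follows from Hall's theorem: the inequality, applied to $W\subseteq V$, says that $W$ meets at least $(n-d)|W|$ edges.

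\section{Learning with a Budget (of ERM Calls)}

We now prove the two bounds which hold for all values of the parameters, beginning with the positive result.

\subsection{Upper Bound}

Our learners place the test point among $N-1$ training points and keep a list of candidate labels for each of the $N$ points. The lists shrink in stages, and each stage uses up the true labels of a random subset of the points. We first formalize a single stage. Fix $N$ and a class $\cH$ of DS dimension at most $d$.

A \textbf{$B$-instance} consists of a set $I\subseteq[N]$, points $(x_i)_{i\in I}$, and lists $\Lambda_i\subseteq[K]$ of size at most $B$. Its set of \textbf{valid labelings} is
\[
V=\big\{(h(x_i))_{i\in I}:h\in\cH\big\}\cap\prod_{i\in I}\Lambda_i .
\]
By Theorem~\ref{thm:sauer}, $|V|\le(NB)^d$.

\begin{definition}
A \textbf{$(B\to B')$-reducer} is a randomized oracle algorithm which receives a $B$-instance, a set $T\subseteq I$, and labels $y_T$, and outputs lists $\Lambda'_i$ of size at most $B'$ for $i\in I\setminus T$. Its \textbf{cost} is its worst-case number of calls. It has \textbf{loss} $r$ at \textbf{rate} $\beta\in(0,1)$ if, for every class of DS dimension at most $d$, every oracle, every $B$-instance, and every $y\in V$,
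\[
\E\,\big|\{i\in I\setminus T:y_i\notin\Lambda'_i\}\big|\le r
\]
when $T$ contains each index of $I$ independently with probability $\beta$.
\end{definition}

An ERM oracle can be made to respect the lists. Given a set $G$ of pairs $(i,a)$ with $i\in I$ and $a\in\Lambda_i$, form a query as follows. For each $i\in I$ and $a\in\Lambda_i$, in lexicographic order, include $N+1$ copies of $(x_i,a)$, and one further copy if $(i,a)\in G$. Let $h$ be the answer and put $\Fit(G)=(h(x_i))_{i\in I}$. A hypothesis which leaves some list agrees with at most $(N+1)(|I|-1)+|I|<(N+1)|I|$ examples of the query. Hence, whenever $V\neq\emptyset$,
\begin{equation}\label{eq:fit}
\Fit(G)\text{ lies in }V\text{ and maximizes }|\{i:(i,u_i)\in G\}|\text{ over }u\in V.
\end{equation}
Our main reducer is the following.

\begin{algorithm}[H]
\caption{Coloring reducer with $L$ colors}\label{alg:color}
\begin{algorithmic}[1]
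\State \textbf{Input:} A $B$-instance, a set $T\subseteq I$, and labels $y_T$
\State Draw $\chi(i,a)\in[L]$ uniformly and independently for all $i\in I$ and $a\in\Lambda_i$
\State For $t\in[L]$, let $G_t=\{(i,a):\chi(i,a)=t\}\cup\{(i,y_i):i\in T\}$ and $u^t=\Fit(G_t)$
\State \Return $\Lambda'_i=\{u^1_i,\ldots,u^L_i\}$ for $i\in I\setminus T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $d,K,Q,\eps$,
\[
m^*(d,K,Q,\eps)=O\left(\frac d\eps\left(\frac{\ln K}{\ln(2Q)}+\ln^2(2d)+\ln\frac1\eps\right)\right).
\]
\end{theorem}

The proof uses two lemmas. The first turns a chain of reducers into a learner, and the second supplies the reducers.

\begin{lemma}\label{lem:chain}
Let $B_0=K$ and $B_k=1$. Suppose that for each $j\in[k]$ there is a $(B_{j-1}\to B_j)$-reducer with cost $q_j$ and loss $r_j$ at rate $\beta_j$. Then there is a learner which makes at most $\sum_jq_j$ calls and whose expected error on $N-1$ samples is at most
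\[
\frac{\sum_jr_j}{N\prod_j(1-\beta_j)} .
\]
\end{lemma}

\begin{lemma}\label{lem:reducers}
The following hold for every $B$.
\begin{enumerate}
\item[(a)] If $\beta L>4$, then Algorithm~\ref{alg:color} is a $(B\to L)$-reducer with cost $L$ and loss $\dfrac{d\ln(NB)}{\beta\ln(\beta L/4)}$ at rate $\beta$.
\item[(b)] There is a $(B\to1)$-reducer with cost $1$ and loss $d\log_2(NB)$ at rate $1/2$.
\item[(c)] There is a $(B\to1)$-reducer, using only consistency calls, with cost at most $(NB)^{d+1}$ and loss $d$ at rate $1/2$.
\end{enumerate}
\end{lemma}

We first deduce the theorem, and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Gamma=\ln K/\ln(2Q)+\ln^2(2d)$. We show that for every $N\ge16d$, some $Q$-call learner has expected error
\begin{equation}\label{eq:error}
O\Big(\frac dN\big(\Gamma+\ln(N/d)\big)\Big)
\end{equation}
on $N-1$ samples. The theorem follows by taking $N=\lceil Cd(\Gamma+\ln(1/\eps))/\eps\rceil$ for a large universal constant $C$.

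If $Q<1024$, use reducer (b) alone, with $B=K$. Its error is at most $2d\log_2(NK)/N$, which satisfies \eqref{eq:error}. Otherwise, let $L$ be the largest number of the form $2^{2^k}$ with $L\le Q/4$. Then $L\ge256$ and $L^2>Q/4$, so $\ln(2Q)\le3\ln L$. We chain reducers in three phases.

First, apply (a) with $L$ colors at rate $1/2$. Since $L/8\ge\sqrt L$, the loss is at most
\[
\frac{4d\ln(NK)}{\ln L}\le\frac{12d\ln(NK)}{\ln(2Q)} .
\]

Second, let $\sigma=\lceil\log_2(4d)\rceil\le2d$. As long as the current list size bound $B$ exceeds $N^4$, but at most $\sigma$ times, apply (a) with $\sqrt B$ colors at rate $\beta=1/(2\sigma)$. Here $B^{1/4}>N\ge8\sigma$, so $\beta\sqrt B/4\ge B^{1/4}$. Each application thus has loss at most $2\sigma d\ln(B^{5/4})/\ln(B^{1/4})=10\sigma d$. The first two phases together cost at most $2L\le Q/2$.

Third, let $B$ be the list size bound now reached. If $B\le N^4$, apply (b), with cost $1$ and loss at most $5d\log_2N$. Otherwise the second phase ran $\sigma$ times, so $N<B\le L^{1/(4d)}$. In this case apply (c), with loss $d$ and cost at most $B^{2d+2}\le B^{4d}\le L\le Q/4$.

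The total cost is at most $Q$, and $\prod_j(1-\beta_j)\ge\frac14(1-\frac1{2\sigma})^\sigma\ge\frac18$. By Lemma~\ref{lem:chain}, the error is at most
\[
\frac{8d}N\left(\frac{12\ln(NK)}{\ln(2Q)}+10\sigma^2+5\log_2N\right),
\]
which satisfies \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Consider an ideal process which is given $N$ labeled examples $(x_i,y_i)$ drawn from $\cD$. It draws independent bits $b_{j,i}$ with $\P[b_{j,i}=1]=\beta_j$, and begins with $I=[N]$ and all lists equal to $[K]$. At stage $j$ it runs the $j$th reducer with $T=\{i\in I:b_{j,i}=1\}$. An index of $I\setminus T$ is \emph{lost} if its new list omits its true label. The process removes $T$ and the lost indices from $I$, and keeps the new lists of the remaining indices. At the start of every stage $y_I$ is a valid labeling, and the bits of that stage are independent of the past. So the expected number of indices ever lost is at most $\sum_jr_j$.

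The learner inserts its test point into the training sequence at a uniformly random position $t\in[N]$. It runs the process with $b_{j,t}=0$ for all $j$, and never removes $t$. This does not require $y_t$. It predicts the member of the final list of $t$, or any label if that list is empty.

Let $F$ be the event that $b_{j,t}=0$ for all $j$ in the ideal process. The learner's run coincides with the ideal process conditioned on $F$ until $t$ is lost. If $t$ is never lost, the prediction is correct. The error is therefore at most $\P[t\text{ is lost}\mid F]\le\P[t\text{ is lost}]/\P[F]$. Since $t$ is independent of the ideal process, the numerator is at most $\sum_jr_j/N$. The denominator is $\prod_j(1-\beta_j)$.
\end{proof}

Before the second proof, we note that leave-one-out predictors give reducers. Suppose that for all $U\subseteq I$ and $i\in U$ we can compute a list $\Lambda(U,i)$ from the instance and $y_{U\setminus\{i\}}$, and that for every valid $y$ and every $U$,
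\begin{equation}\label{eq:loo}
\sum_{i\in U}\P[y_i\notin\Lambda(U,i)]\le r .
\end{equation}
Then the reducer $\Lambda'_i=\Lambda(T\cup\{i\},i)$ has loss $r$ at rate $1/2$. Indeed, $T$ is a uniformly random subset of $I$, and $(T,i)\mapsto(T\cup\{i\},i)$ is a bijection from the pairs with $i\notin T$ to the pairs $(U,i)$ with $i\in U$.

\begin{proof}[Proof of Lemma~\ref{lem:reducers}]
Fix $y\in V$, and for $u\in V$ let $\Delta(u)=\{i:u_i\ne y_i\}$.

(a) Fix a color $t$. The events $(i,a)\in G_t$ are mutually independent. Each has probability $1/L$ if $a\ne y_i$, and probability $\gamma=\beta+(1-\beta)/L\ge\beta$ if $a=y_i$. For $u\in V$, define
\[
f(u)=|\{i\in\Delta(u):(i,u_i)\in G_t\}|,\qquad g(u)=|\{i\in\Delta(u):(i,y_i)\in G_t\}| .
\]
These count the false pairs of $G_t$ which $u$ fits and the true pairs which it misses. Comparing $u^t$ with $y$ in \eqref{eq:fit} gives $f(u^t)\ge g(u^t)$. Let $\theta=\beta L/4>1$. For each fixed $u\in V$, independence gives
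\[
\E\big[(2\theta)^{f(u)}2^{-g(u)}\big]
=\left[\Big(1+\frac{2\theta-1}L\Big)\Big(1-\frac\gamma2\Big)\right]^{|\Delta(u)|}
\le\exp\left(|\Delta(u)|\Big(\frac{2\theta}L-\frac\beta2\Big)\right)=1 .
\]
Moreover,
\[
\theta^{g(u^t)}\le(2\theta)^{f(u^t)}2^{-g(u^t)}\le\sum_{u\in V}(2\theta)^{f(u)}2^{-g(u)} .
\]
Thus $\E[\theta^{g(u^t)}]\le|V|$, and Jensen's inequality yields $\E[g(u^t)]\le\ln|V|/\ln\theta$.

Now condition on $G_t$, which determines $u^t$. An index with $(i,y_i)\in G_t$ lies outside $T$ with conditional probability $(1-\beta)/(L\gamma)\le1/(\beta L)$. Hence the set
\[
M_t=\{i\in I\setminus T:(i,y_i)\in G_t,\ u^t_i\ne y_i\}
\]
has expected size at most $\ln|V|/(\beta L\ln\theta)$. If $i\notin T$ and $y_i\notin\Lambda'_i$, then $i\in M_t$ for $t=\chi(i,y_i)$. Summing over the $L$ colors and using $|V|\le(NB)^d$ proves (a).

(b) Compute $\hat u=\Fit(\{(i,y_i):i\in T\})$ and output $\Lambda'_i=\{\hat u_i\}$. By \eqref{eq:fit}, $\Delta(\hat u)$ is disjoint from $T$. Therefore
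\[
\E\big[2^{|\Delta(\hat u)|}\big]\le\sum_{u\in V}2^{|\Delta(u)|}\,\P[\Delta(u)\cap T=\emptyset]=|V| ,
\]
and Jensen's inequality bounds the loss by $\log_2|V|$.

(c) Enumerate $V$ one coordinate at a time, trying each listed extension of each valid labeling of the earlier coordinates. There are at most $N$ steps, with at most $(NB)^d$ labelings and $B$ extensions per step. For each $U\subseteq I$, orient $\{u_U:u\in V\}$ as in Theorem~\ref{thm:density}, by a fixed rule. The labels $y_{U\setminus\{i\}}$ specify an edge in direction $i$. Let $\Lambda(U,i)$ consist of the $i$th label of its owner, and let it be empty if there is no such edge. When $y$ is valid, $y_U$ owns all but $d$ of its edges, so \eqref{eq:loo} holds with $r=d$.
\end{proof}

\subsection{Lower Bound}

We next show that no use of $Q$ calls can save more than a factor of order $\ln(2Q)$. The thinned Cantor class of \citet{ahv} does not suffice as it stands. Its useful label is a known symbol, so a learner can ask the oracle for a hypothesis with that label at the test point, or can simply predict it. We will hide the useful label of each point among the labels which identify hypotheses. The learner may still place a weight on every label in a single query, so we cannot rely on its failing to guess the labels in use.

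\begin{theorem}\label{thm:lower}
For all $d,K,Q,\eps$,
\[
m^*(d,K,Q,\eps)\ge\frac d{336\,\eps}\left(1+\frac{\ln K}{\ln(2Q)}\right).
\]
\end{theorem}

Let $p=16Q^2$, and let $s\ge1$ be an integer with $16p^{2s}\le K$. We define a random class on the domain $[s]$, which we call a \textbf{block}. Let $Z=[p]^s$. Draw $z^*\in Z$ uniformly, and independently for each $x\in[s]$ draw a uniformly random injection $\lambda_x\colon Z\cup\{\star\}\to[K]$. The block consists of the hypotheses
\[
h_z(x)=\begin{cases}\lambda_x(\star)&\text{if }z_x=z^*_x,\\ \lambda_x(z)&\text{otherwise,}\end{cases}\qquad z\in Z .
\]
Its target is $h_{z^*}$. Its ERM oracle breaks ties in favor of the lexicographically first $z$.

A block has DS dimension at most $1$. Indeed, if $F$ witnessed the shattering of $\{x,x'\}$, then some member of $F$ would have a label other than $\lambda_x(\star)$ at $x$. This label determines $z$, so no other member could differ from it only at $x'$.

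\begin{lemma}\label{lem:hide}
Fix $x\in[s]$. Suppose an algorithm is given $z^*_{x'}$ and $\lambda_{x'}$ for all $x'\ne x$, and makes at most $Q$ calls to the oracle of the block. Then it outputs $h_{z^*}(x)$ with probability at most $3/16$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $K\ge16p^2$, let $s$ be the largest integer with $16p^{2s}\le K$, and use the blocks above. Otherwise let $s=1$, and let a block consist of the two functions with values $1$ and $2$, with a fixed oracle and a uniformly random target. In both cases a $Q$-call algorithm, given the target's labels at the other points, mislabels any fixed point of a block with probability at least $1/2$. In both cases we also have $K<16p^{2s+2}\le p^{5s}\le(2Q)^{20s}$, and so
\begin{equation}\label{eq:s}
s\ge\frac1{21}\left(1+\frac{\ln K}{\ln(2Q)}\right).
\end{equation}

Let $\cX=\{x_0\}\cup([d]\times[s])$, and place an independent block on each set $\{j\}\times[s]$. Let $\cH$ consist of the functions which equal $1$ at $x_0$ and restrict to a member of each block. Any $d+1$ points either include $x_0$ or include two points of one block, so $\cH$ has DS dimension at most $d$. Applying the block oracles separately gives an ERM oracle for $\cH$. Let $\cD$ give mass $1-4\eps$ to $x_0$ and mass $4\eps/(ds)$ to each other point, with labels given by the targets.

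Suppose that $m\le ds/(16\eps)$, and fix a $Q$-call learner and a point $x\ne x_0$. With probability at least $3/4$, the point $x$ is absent from the training sequence. Condition on such a choice of training points, and on all blocks not containing $x$. The learner is then a $Q$-call algorithm for the block of $x$, whose input involves only the target's labels at other points. It therefore errs at $x$ with probability at least $1/2$. Averaged over the blocks, its expected error is at least $4\eps\cdot\frac34\cdot\frac12>\eps$. Some realization of the blocks thus forces expected error above $\eps$. Hence $m^*>ds/(16\eps)$, and \eqref{eq:s} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Fix the algorithm's input and random coins. We may assume that it makes exactly $Q$ calls, whatever answers it receives. The remaining randomness consists of $g=z^*_x$ and $\lambda=\lambda_x$. Replace $\lambda$ by a function with independent uniform values. This changes the success probability by at most the probability of a collision, which is at most $\binom{p^s+1}2/K\le1/16$. Write $y^*=\lambda(\star)$.

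The values of each $h_z$ away from $x$ are now fixed. Let the pair $(z,y)$ stand for the function which equals $h_z$ away from $x$ and equals $y$ at $x$. The number of examples in a query $S$ with which it agrees has the form $a_S(z)+w_S(y)$, where $a_S$ and $w_S$ depend only on $S$. Rank pairs by this score, breaking ties in favor of the lexicographically earlier $z$. We compare three runs of the algorithm. In each, a query is answered by the highest-ranked pair from a set of candidates:
\begin{align*}
\text{real run:}&\quad\{(z,\lambda(z)):z_x\ne g\}\cup\{(z,y^*):z_x=g\},\\
\text{deleted run:}&\quad\{(z,\lambda(z)):z_x\ne g\},\\
\text{null run:}&\quad\{(z,\lambda(z)):z\in Z\}.
\end{align*}
Let $E$ be the event that some answer in the null run has $z_x=g$. The null run is independent of $g$ and has $Q$ answers, so $\P[E]\le Q/p$. Outside $E$, the null and deleted runs coincide.

Let $S_t$ be the $t$th query of the deleted run. Let $\zeta_t$ be the lexicographically first maximizer of $a_{S_t}$ over $\{z:z_x=g\}$. Let $Y_t$ be the set of labels $y$ for which $(\zeta_t,y)$ outranks the $t$th answer of the deleted run on the query $S_t$. The deleted run, and hence $\zeta_t$ and $Y_t$, are determined by $g$ and the values $\lambda(z)$ with $z_x\ne g$. Conditioned on these, both $y^*$ and $\lambda(\zeta_t)$ are uniform on $[K]$. Therefore
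\[
\P[y^*\in Y_t]=\P[\lambda(\zeta_t)\in Y_t]\le\P[E]\le Q/p .
\]
For the first inequality, note that outside $E$ the null run also asks $S_t$ and receives the same answer, although $(\zeta_t,\lambda(\zeta_t))$ is one of its candidates.

On the query $S_t$, the highest-ranked pair $(z,y^*)$ with $z_x=g$ is $(\zeta_t,y^*)$. So if $y^*\notin Y_t$ for every $t$, then by induction on $t$ the real and deleted runs coincide. They thus differ with probability at most $Q^2/p=1/16$. Finally, the output of the deleted run is independent of $y^*$, and equals it with probability $1/K\le1/16$. Adding the three terms gives $3/16$.
\end{proof}

\begin{remark}
The lower bound holds even if the learner knows the marginal distribution, since that distribution is fixed in advance. The correct label is statistically easy to recognize, as it is the only label at $x$ shared by several hypotheses of a block with $s\ge2$. The difficulty comes entirely from accessing the class through ERM.
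\end{remark}

\section{Optimal Learning from Consistency Queries}

Theorem~\ref{thm:upper} spends about $\ln d$ stages in shrinking lists from size $B$ to size $B^{1/(4d)}$, at which point enumeration becomes affordable. Can a single stage do this, with loss $O(d)$ and a cost whose exponent is independent of $d$? We show that it can, even with consistency calls alone.

\begin{lemma}\label{lem:peel}
For all $d$, $N$, and $\eta\in(0,1]$ there is a number $B_0(d,N,\eta)$ with the following property. For every $B\ge B_0$ there is a $(B\to\lfloor B^{1/(4d)}\rfloor)$-reducer, using only consistency calls, with cost at most $B^{1+\eta}$ and loss $7d/\eta$ at rate $1/2$.
\end{lemma}

Our two remaining theorems follow from this lemma, whose proof closes the section.

\begin{theorem}\label{thm:consistency}
For every $\eta\in(0,1]$ there is a learner which attains expected error at most $\eps$ on all $K$-label classes of DS dimension at most $d$, using at most $32d/(\eta\eps)$ samples and $O_{d,\eps,\eta}(K^{1+\eta})$ consistency calls per prediction.
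\end{theorem}

\begin{proof}
Let $N=\lceil32d/(\eta\eps)\rceil$. If $K\ge B_0(d,N,\eta)$, chain Lemma~\ref{lem:peel} with Lemma~\ref{lem:reducers}(c). The cost is at most $K^{1+\eta}+N^{d+1}\sqrt K$, and by Lemma~\ref{lem:chain} the error is at most $4(7d/\eta+d)/N\le\eps$. If $K<B_0$, use Lemma~\ref{lem:reducers}(c) alone, at cost at most $(NB_0)^{d+1}$.
\end{proof}

The exponent cannot be below $1$. Let the class consist of one uniformly random function, and let the marginal be uniform on a domain much larger than the sample. Even if all other labels are known, a consistency call tests at most one candidate label for an unseen point. So $Q$ calls predict that label with probability at most $(Q+1)/K$.

\begin{theorem}\label{thm:tight}
For all $d$ and $\eps$ there is a number $K_0(d,\eps)$ such that, for all $K\ge K_0$ and all $Q\ge1$,
\[
m^*(d,K,Q,\eps)=\Theta\left(\frac d\eps\left(1+\frac{\ln K}{\ln(2Q)}\right)\right),
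\]
with universal implied constants.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Put $\varphi=1+\ln K/\ln(2Q)$ and $\psi=\ln^2(2d)+\ln(1/\eps)$. If $\varphi\ge\psi$, the upper bound is Theorem~\ref{thm:upper}. Suppose that $\varphi<\psi$. Then $N=\lceil256d\varphi/\eps\rceil$ is bounded in terms of $d$ and $\eps$, while $2Q>K^{1/\psi}$. Let $L=\lfloor Q^{1/3}\rfloor$. For $K_0$ large enough we have
\[
N\le K,\qquad \ln(2Q)\le4\ln L,\qquad L\ge\max\{64,\ N^{2d+2},\ B_0(d,N,1)\}.
\]
Chain Lemma~\ref{lem:reducers}(a) with $L$ colors, Lemma~\ref{lem:peel} with $\eta=1$, and Lemma~\ref{lem:reducers}(c), all at rate $1/2$. The cost is at most $L+L^2+N^{d+1}\sqrt L\le L^3\le Q$. The total loss is at most $4d\ln(NK)/\ln L+8d\le32d\varphi$. By Lemma~\ref{lem:chain}, the error is at most $256d\varphi/N\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
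In this proof $d,N,\eta$ are held fixed, and $o(1)$ refers to $B\to\infty$, uniformly over classes and instances. We construct lists satisfying \eqref{eq:loo}. Fix $U\subseteq I$, and let $n=|U|\le N$. By numbering the entries of each list, view the realizable labelings of $U$ which respect the lists as a set $A\subseteq[B]^n$. It has DS dimension at most $d$, and one consistency call decides membership in it. Let $v\in A$ be the true labeling. Given $i$ and the other coordinates of $v$, we must output a short list of candidates for $v_i$.

\paragraph{The tests.}
Set
\[
\rho=B^{-1/(10d)},\qquad \ell=\lceil\rho B\rceil\le2\rho B,\qquad R=10d(N+1),\qquad\kappa=1+2N\ln B .
\]
Draw independent sequences $\omega_1,\ldots,\omega_R$, each consisting of $\ell$ independent uniform elements of $[B]$. A \emph{schedule} is a sequence $c=(c_1,\ldots,c_j)$, with $0\le j\le R$, whose entries are powers of two in $[1,B^3]$. There are $B^{o(1)}$ schedules. We define a procedure $\Test_c(u)$ for $u\in[B]^n$ by induction on $j$.

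If $j=0$, the test makes one call and accepts if $u\in A$. If $j\ge1$, let $c'=(c_1,\ldots,c_{j-1})$. The test runs $\Test_{c'}(u)$ and rejects if that rejects. Otherwise it performs a \emph{scan} in each direction $i\in[n]$. The scan goes through the entries $y$ of $\omega_j$ in order, skips those equal to $u_i$, and runs $\Test_{c'}(u^{i\to y})$ on the others. It stops and succeeds when one of these accepts. It fails if the entries run out, or if it is about to exceed $c_j$ calls in total. The test accepts if at least $d+1$ scans succeed.

Let $A_c$ be the set accepted by $\Test_c$. It is determined by $\omega_1,\ldots,\omega_j$, and $A_c\subseteq A_{c'}$.

\paragraph{The list.}
Given $i$, do the following for every schedule $c$. Run $\Test_c(v^{i\to y})$ for all $y\in[B]$, abandoning the schedule if this would take more than $\kappa^RB^{1+\eta/2}$ calls in total. If the runs finish and at most $\rho^{-2}$ labels $y$ are accepted, add these labels to the list.

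This does not use $v_i$. The list has size at most $B^{1/(5d)+o(1)}$, and computing $N$ such lists takes at most $B^{1+\eta/2+o(1)}$ calls. For large $B$, both are within the claimed bounds. It remains to bound the number of directions in which the list omits $v_i$.

\paragraph{The accepted sets become empty.}
Fix a schedule $c$ of length $j\ge1$, and condition on $\omega_1,\ldots,\omega_{j-1}$. Orient $A_{c'}$ as in Theorem~\ref{thm:density}. There are at most $d|A_{c'}|$ pairs $(u',i)$ such that $u'\in A_{c'}$ does not own its edge in direction $i$.

If $u\in A_c$, then $u$ owns its edge in one of its $d+1$ successful directions $i$. The scan in that direction found a member $u'\ne u$ of this edge such that $u'_i$ occurs in $\omega_j$. The pair $(u',i)$ is one of those just counted, and it determines the owner $u$. A given label occurs in $\omega_j$ with probability at most $2\rho$. Hence the conditional expectation of $|A_c|$ is at most $2d\rho|A_{c'}|$.

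For a schedule of length $R$, this gives $\E|A_c|\le(2d\rho)^RB^N=(2d)^R/B$. By a union bound, with probability $1-o(1)$ we have $A_c=\emptyset$ for every schedule of length $R$.

\paragraph{A schedule adapted to $v$.}
For the analysis, we build a schedule one entry at a time, choosing $c_{j+1}$ as a function of $\omega_1,\ldots,\omega_j$. Suppose that $c=(c_1,\ldots,c_j)$ has been built. If $v\notin A_c$ or $j=R$, the construction \emph{fails}. Otherwise, let
\[
k_j(i)=|\{y\in[B]:v^{i\to y}\in A_c\}|\ge1 .
\]
Call direction $i$ \emph{crowded} at level $j$ if $k_j(i)>\rho^{-2}$, and let $C_j$ be the set of such directions. The numbers $k_j(i)$ are nonincreasing in $j$, so $C_0\supseteq C_1\supseteq\cdots$. If $|C_j|\le2d$, the construction \emph{ends}.

If neither happens, we continue, using numbers $w_j(i)$ which track the cost of testing all labels in direction $i$. Initially $w_0(i)=B$. Let $\tau_j$ be the $(d+1)$st smallest of the ratios $w_j(i)/k_j(i)$ over $i\in C_j$. For all $i\in[n]$, put
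\[
w_{j+1}(i)=\max\{w_j(i),\ \tau_jk_j(i)\},
\]
and let $c_{j+1}$ be the smallest power of two which is at least $\kappa^j\tau_j\ln B$.

We must check that $c_{j+1}\le B^3$. Put $\tau_{-1}=1$. For every $i$ we have $w_j(i)/k_j(i)\ge\tau_{j-1}$. This is clear for $j=0$, and for $j\ge1$ it follows from $w_j(i)\ge\tau_{j-1}k_{j-1}(i)$. In particular $\tau_j\ge\tau_{j-1}$. At most $d$ directions $i\in C_j$ have $w_{j+1}(i)>w_j(i)$, and for each of them $w_{j+1}(i)/w_j(i)=\tau_jk_j(i)/w_j(i)\le\tau_j/\tau_{j-1}$. Summing over levels gives
\begin{equation}\label{eq:amortize}
\sum_{t=0}^j\ \sum_{i\in C_t}\ln\frac{w_{t+1}(i)}{w_t(i)}\le d\ln\tau_j .
\end{equation}
All terms on the left are nonnegative. A direction $i\in C_j$ lies in every earlier $C_t$, so its terms sum to $\ln(w_{j+1}(i)/B)\ge\ln(\tau_j/B)$. Keeping $2d$ such directions gives $2d\ln(\tau_j/B)\le d\ln\tau_j$, that is,
\begin{equation}\label{eq:tau}
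\tau_j\le B^2 .
\end{equation}
Thus $c_{j+1}\le2\kappa^RB^2\ln B\le B^3$ for large $B$, as required.

Let $W_j(i)$ be the total number of calls made by $\Test_{(c_1,\ldots,c_j)}(v^{i\to y})$ over all $y\in[B]$. We claim that
\begin{equation}\label{eq:work}
W_j(i)\le\kappa^jw_j(i).
\end{equation}
Equality holds for $j=0$. At level $j+1$, only the $k_j(i)$ labels accepted at level $j$ lead to further scans. By induction,
\[
W_{j+1}(i)\le W_j(i)+Nc_{j+1}k_j(i)\le\kappa^jw_j(i)+2N(\ln B)\,\kappa^j\tau_jk_j(i)\le\kappa^{j+1}w_{j+1}(i).
\]

\paragraph{The construction rarely fails.}
Condition on $\omega_1,\ldots,\omega_j$, and suppose that the construction continues at level $j$. Choose $d+1$ directions $i\in C_j$ with $w_j(i)/k_j(i)\le\tau_j$. For such an $i$, consider the scan of $v$ at level $j+1$, with no limit on calls and with $\omega_{j+1}$ extended to an infinite independent sequence.

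Each entry ends the scan with probability $(k_j(i)-1)/B\ge k_j(i)/(2B)$, and costs at most $W_j(i)/B$ calls in expectation. By Wald's identity and \eqref{eq:work}, the expected cost of the scan is at most $2W_j(i)/k_j(i)\le2\kappa^j\tau_j$. By Markov's inequality, the cost exceeds $c_{j+1}$ with probability at most $2/\ln B$. The scan needs more than $\ell$ entries with probability at most $\exp(-\ell k_j(i)/(2B))\le\exp(-1/(2\rho))$.

Hence, with probability $1-o(1)$, all $d+1$ actual scans succeed and $v$ is accepted at level $j+1$. There are at most $R$ levels, so the construction fails by rejecting $v$ with probability $o(1)$. Any other failure places $v$ in $A_c$ for a schedule of length $R$, which also has probability $o(1)$.

\paragraph{Counting the omissions.}
Suppose that the construction ends at level $J$. For $i\notin C_J$, let $j(i)\le J$ be the first level at which $i$ is not crowded. By \eqref{eq:amortize} and \eqref{eq:tau} at level $J-1$, or trivially if $J=0$,
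\[
\sum_{i\notin C_J}\ln\frac{w_{j(i)}(i)}B\le2d\ln B .
\]
The terms are nonnegative, so at most $4d/\eta$ of these directions have $w_{j(i)}(i)>B^{1+\eta/2}$. Take any other $i\notin C_J$, and consider the schedule $(c_1,\ldots,c_{j(i)})$. By \eqref{eq:work}, it is not abandoned when the list for $i$ is computed. It accepts at most $\rho^{-2}$ labels, and $v_i$ is among them. So $v_i$ is added to the list.

The expected number of directions whose list omits $v_i$ is therefore at most $2d+4d/\eta+N\cdot o(1)$, which is at most $7d/\eta$ for large $B$. This proves \eqref{eq:loo}, and with it the lemma.
\end{proof}

\section{Conclusion}

We have determined how ERM calls trade against samples in multiclass classification: $Q$ calls reduce the $\ln K$ overhead of ERM by a factor of order $\ln(2Q)$, until the overhead disappears. With a nearly linear number of calls, yes/no answers already give the optimal sample complexity. Two questions remain. When $K$ is small relative to $d$ and $1/\eps$, our bounds differ by an additive $O\big(\frac d\eps(\ln^2(2d)+\ln\frac1\eps)\big)$, and we do not know whether any such term is needed. Also, the factor multiplying $K^{1+\eta}$ in Theorem~\ref{thm:consistency} is not polynomial in $d$. Can $K\cdot\mathrm{poly}(d/\eps)$ consistency calls achieve sample complexity $O(d/\eps)$?

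\end{document}
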